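# Optimal rates for averaging the convex representations of a maximally monotone operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burachik, Martínez-Legaz, Rezaie and Théra approximate maximally additive enlargements of a maximally monotone operator on a reflexive space by repeatedly averaging a convex representation with its conjugate. From an additive representation, $n$ steps multiply the defect (the function minus its conjugate) at each point of the domain by at most $2^{-n}$. We show that this factor is exact for their iteration, and we determine how far it can be improved. If the weights may vary from step to step, the best factor is $4^{-n}n^{\log_3 4}$ up to powers of $\log n$, and explicit weights achieve this for all operators. No procedure made of convex combinations and $n$ conjugations guarantees a factor below $4^{-n}$. When the representation is at finite uniform distance from its conjugate, the original iteration multiplies that distance by at most $4^{-n}$, and this is exactly optimal among such procedures with additive output. A single representation of the identity of $\mathbb R$ gives all these lower bounds.

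## 1 Introduction

Let $X$ be a real reflexive Banach space and let $T:X\rightrightarrows X^*$ be maximally monotone. Inexact methods for the inclusion
$$0\in T(x)$$
replace $T(x)$ by larger sets $E(\epsilon,x)$, modelled on the $\epsilon$-subdifferential of a convex function. Such an enlargement is *additive* if
$$\langle x-y,x^*-y^*\rangle\ge-(\epsilon+\eta)\qquad\text{for all } x^*\in E(\epsilon,x),\ y^*\in E(\eta,y).$$
It is *max-add* if it is maximal with this property, as the $\epsilon$-subdifferential is. The closed enlargements in Svaiter's family [12] correspond to the convex representations $h$ of $T$ [7, 8]. Writing $\mathcal Jh$ for the conjugate of $h$ with its variables exchanged, additivity means $\mathcal Jh\le h$, and maximal additivity means $\mathcal Jh=h$ [6, 7, 13]. The *defect* $D_h:=h-\mathcal Jh$ therefore measures how far an additive enlargement is from being max-add.

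Burachik, Martínez-Legaz, Rezaie and Théra [6] reduce the defect by iterating the map $\mathcal Ah:=\frac12(h+\mathcal Jh)$. The function $\mathcal Ah$ is always additive, so we may start from an additive $h$. Their estimate then takes the form
$$0\le D_{\mathcal A^nh}\le 2^{-n}D_h\qquad\text{on }\operatorname{dom}h. \tag{1}$$
It gives a stopping criterion which needs only the initial defect at the point of interest [6, Theorem 2.4]. If $h$ and $\mathcal Jh$ have the same domain, the limit $\mathcal A^\infty h$ defines a max-add enlargement [6, Corollary 2.1].

The iteration is an instance of the arithmetic–harmonic algorithm. Asplund [2] introduced this algorithm for the squares of two equivalent norms and, using homogeneity, obtained the rate $4^{-n}$. It also defines geometric means of convex functions [3] and of convex bodies [10]. For quadratic functions it is Newton's method for the square root, which can be greatly accelerated by varying its coefficients; see [9] and the references there. Irregular step sizes are also known to accelerate gradient descent [1]. These facts suggest asking whether (1) can be improved for arbitrary convex representations, and by how much.

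We show that the factor $2^{-n}$ is exact for $\mathcal A^n$, but that other weights almost square it. Let $\rho_n$ be the best factor which can be guaranteed in (1) by $n$ steps of the form $h\mapsto\lambda h+(1-\lambda)\mathcal Jh$. Our main result (Corollary 4.1) is that, for absolute constants $c,C>0$ and all large $n$,
$$c\,\frac{n^{\log_34}}{(\log n)^3}\,4^{-n}\ \le\ \rho_n\ \le\ C\,n^{\log_34}(\log n)^3\,4^{-n}. \tag{2}$$
The upper bound is obtained by changing only $O(\log n)$ of the weights. It asymptotically halves the number of steps prescribed by the stopping criterion.

We also consider procedures which may combine all previously computed functions, with weights depending on $T$ and $h$. With $n$ conjugations, none of them guarantees a factor below $4^{-n}$. If the defect is measured in the uniform norm and the output must be additive, the optimal factor is exactly $4^{-n}$, and $\mathcal A^n$ attains it. These lower bounds concern convex combinations and conjugation only. The closed formulas of Penot and Zălinescu [11] and of Bauschke and Wang [4] use a partial infimal convolution and the norm, respectively, and lie outside this model.

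Section 2 fixes the notation and the class of procedures. Section 3 derives the upper bounds from one inequality for two consecutive averages. Section 4 constructs the example and proves the lower bounds.

## 2 Basic Definitions

Throughout, $X$ is reflexive, $T$ is maximally monotone, and logarithms without a subscript have base $2$. We put $Z:=X\times X^*$ and
$$z\cdot w:=\langle x,y^*\rangle+\langle y,x^*\rangle\qquad\text{for } z=(x,x^*),\ w=(y,y^*).$$

### 2.1 Convex representations and their defect

The family $\mathcal H(T)$ consists of the lower semicontinuous convex functions $h:Z\to\mathbb R\cup\{+\infty\}$ such that $h(x,x^*)\ge\langle x,x^*\rangle$, with equality on the graph of $T$. For $h\in\mathcal H(T)$ let
$$\mathcal Jh(z):=\sup_{w\in Z}\{z\cdot w-h(w)\},\qquad L^h(\epsilon,x):=\{x^*:h(x,x^*)\le\langle x,x^*\rangle+\epsilon\}.$$
We shall use the following known facts.

**Theorem 2.1** ([7]; [6, Theorem 2.3(i) and Proposition 3.2]).

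(a) *The map $\mathcal J$ is an order-reversing involution of $\mathcal H(T)$.*

(b) *The enlargement $L^h$ is additive if and only if $\mathcal Jh\le h$. It is max-add if and only if $\mathcal Jh=h$.*

(c) *For every $h\in\mathcal H(T)$, the function $\mathcal Ah=\frac12(h+\mathcal Jh)$ satisfies $\mathcal J\mathcal Ah\le\mathcal Ah$.*

We call $h$ *additive* if $\mathcal Jh\le h$, and *autoconjugate* if $\mathcal Jh=h$. The defect $D_h=h-\mathcal Jh$ is defined wherever both terms are finite. The qualification condition of [6] is
$$\operatorname{dom}h=\operatorname{dom}\mathcal Jh. \tag{QC}$$

**Remark 2.1.** If $u$ and $k$ are additive and $k\le u$, then $\mathcal Ju\le\mathcal Jk\le k$. Hence, when $u\le\mathcal Ju+\delta$, every additive enlargement $L^k$ containing $L^u$ satisfies $L^k(\epsilon,x)\subset L^u(\epsilon+\delta,x)$. In this sense a small defect makes $L^u$ nearly max-add.

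### 2.2 Averaging procedures

For $0<\lambda<1$ we set
$$\mathcal A_\lambda h:=\lambda h+(1-\lambda)\mathcal Jh,$$
and we put $\mathcal A_1h:=h$. Thus $\mathcal A=\mathcal A_{1/2}$.

**Definition 2.1.** Let $h\in\mathcal H(T)$ and $n\ge1$.

(a) A *weighted iterate of order $n$* of $h$ is a function $\mathcal A_{\lambda_n}\cdots\mathcal A_{\lambda_1}h$ with $\lambda_1,\dots,\lambda_n\in(0,1)$.

(b) A function is *obtained from $h$ with $n$ conjugations* if it is a convex combination of functions $f_0,\dots,f_n$, where $f_0=h$ and each $f_k$, $k\ge 1$, is the image under $\mathcal J$ of a convex combination of $f_0,\dots,f_{k-1}$.

Terms with weight zero are omitted. Every weighted iterate of order $n$ is obtained with $n$ conjugations.

**Remark 2.2.** Let $h$ be additive. The set of $u\in\mathcal H(T)$ with
$$\mathcal Jh\le u\le h \tag{3}$$
is convex and invariant under $\mathcal J$. So every $u$ obtained from $h$ satisfies (3), and so does $\mathcal Ju$. In particular, both are finite on $\operatorname{dom}h$, where $|D_u|\le D_h$.

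**Definition 2.2.** We denote by $\rho_n$ the infimum of the numbers $\gamma$ for which there exist $\lambda_1,\dots,\lambda_n\in(0,1)$ such that
$$|D_{\mathcal A_{\lambda_n}\cdots\mathcal A_{\lambda_1}h}|\le\gamma D_h\qquad\text{on }\operatorname{dom}h$$
for all $X$, all $T$ and all additive $h\in\mathcal H(T)$.

## 3 A family of faster iterations

The following inequality compares two consecutive averages with single averages.

**Lemma 3.1.** *Let $u\in\mathcal H(T)$, $0<\lambda<1$ and $0<\mu\le1$. Then*
$$\mathcal J\mathcal A_\mu\mathcal A_\lambda u\ \ge\ \lambda\,\mathcal J\mathcal A_{\lambda\mu}u+(1-\lambda)\,\mathcal J\mathcal A_{1-(1-\lambda)\mu}u. \tag{4}$$

*Proof.* For $\mu=1$ the two sides coincide, so let $\mu<1$. Put $v:=\mathcal Ju$ and $p:=\mathcal A_\lambda u$, and let $k\in\mathcal H(T)$ be the right-hand side of (4). Take $a\in\operatorname{dom}p$, $b\in\operatorname{dom}u$ and $c\in\operatorname{dom}v$, and set
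$$z:=(1-\mu)a+\mu(1-\lambda)b+\mu\lambda c.$$
For every $w\in Z$, the Fenchel–Young inequality gives
$$a\cdot w\le u(a)+v(w),\qquad b\cdot w\le u(b)+v(w),\qquad c\cdot w\le v(c)+u(w).$$
We combine these with the weights defining $z$. The terms in $w$ on the right add up to $\mathcal A_{\lambda\mu}u(w)$, so
$$\mathcal J\mathcal A_{\lambda\mu}u(z)\le(1-\mu)u(a)+\mu(1-\lambda)u(b)+\mu\lambda v(c).$$
Using $a\cdot w\le v(a)+u(w)$ in place of the first inequality, we get
$$\mathcal J\mathcal A_{1-(1-\lambda)\mu}u(z)\le(1-\mu)v(a)+\mu(1-\lambda)u(b)+\mu\lambda v(c).$$
Therefore
$$k(z)\le(1-\mu)p(a)+\mu(1-\lambda)u(b)+\mu\lambda v(c).$$
Insert this bound in $\mathcal Jk(w)\ge z\cdot w-k(z)$ and take the supremum over $a$, $b$ and $c$. The result is
$$\mathcal Jk\ge(1-\mu)\mathcal Jp+\mu(1-\lambda)v+\mu\lambda u=\mathcal A_\mu p.$$
Applying $\mathcal J$ proves (4). ∎

### 3.1 A modulus for the defect

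The proof of (1) in [6] follows one number, the defect at a given point. We follow a function of one variable instead.

**Definition 3.1.** Let $h$ be additive and fix $z\in\operatorname{dom}h$. The *modulus* of $h$ at $z$ is
$$\omega_h(\mu):=h(z)-\mathcal J\mathcal A_\mu h(z),\qquad 0<\mu\le1.$$

All moduli in a given statement are taken at the same point $z$, which is possible by Remark 2.2. Note that $\omega_h(1)=D_h(z)$. Since $\operatorname{dom}\mathcal A_\mu h=\operatorname{dom}h$, we have
$$\omega_h(\mu)=\inf_{w\in\operatorname{dom}h}\Big\{\big(h(z)+\mathcal Jh(w)-z\cdot w\big)+\mu D_h(w)\Big\}. \tag{5}$$
This is an infimum of affine functions of $\mu$ with nonnegative coefficients. Hence $\omega_h$ is nonnegative, nondecreasing and concave, and $\omega_h(\mu)/\mu$ is nonincreasing.

An average with unequal weights need not preserve additivity, so we follow it by an ordinary average. For $0<\lambda\le\frac12$ we put
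$$\mathcal B_\lambda:=\mathcal A\mathcal A_\lambda.$$
By Theorem 2.1(c), $\mathcal B_\lambda h$ is additive. For a function $\kappa:(0,1]\to\mathbb R$ we define
$$M_\lambda\kappa(\mu):=\frac\lambda2\,\kappa\Big(\frac{\lambda\mu}2\Big)+\frac{\mu}{2(2\lambda+\mu)}\,\kappa\Big(\lambda+\frac\mu2\Big).$$
The map $M_\lambda$ is linear and order-preserving.

**Proposition 3.1.** *Let $h$ be additive, $z\in\operatorname{dom}h$ and $0<\lambda\le\frac12$. For every $\mu\in(0,1]$,*

(i) $\omega_{\mathcal Ah}(\mu)\le\frac12\,\omega_h(\mu/2)$;

(ii) $\omega_{\mathcal B_\lambda h}(\mu)\le M_\lambda\omega_h(\mu)$.

*Proof.* Put $u:=\mathcal A_\lambda h$. Apply (4) to $h$ and bound its last conjugate from below by $\mathcal Jh$, using (3). This yields
$$u(z)-\mathcal J\mathcal A_\nu u(z)\le\lambda\,\omega_h(\lambda\nu),\qquad 0<\nu\le1. \tag{6}$$
The case $\lambda=\frac12$ is (i).

For (ii), let $\nu:=\mu/2$. Applying (4) to $u$, with $\frac12$ in place of $\lambda$, gives
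$$\omega_{\mathcal Au}(\mu)\le\tfrac12\big[u(z)-\mathcal J\mathcal A_\nu u(z)\big]+\tfrac12\big[\mathcal Ju(z)-\mathcal J\mathcal A_{1-\nu}u(z)\big].$$
The first bracket is bounded by (6). Since $\mathcal Ju\le h$ and $\lambda+\nu\le1$, we have
$$\mathcal A_{1-\nu}u\le(1-\nu)u+\nu h\le\mathcal A_{\lambda+\nu}h.$$
So the second bracket is at most
$$\omega_h(\lambda+\nu)-\omega_h(\lambda)\le\frac{\nu}{\lambda+\nu}\,\omega_h(\lambda+\nu),$$
where we used that $\omega_h(t)/t$ is nonincreasing. The two bounds give (ii). ∎

### 3.2 Equal weights

The next estimate contains (1). It also gives Asplund's rate $4^{-n}$ in two situations with no homogeneity.

**Theorem 3.1.** *Let $h$ be additive, $z\in\operatorname{dom}h$ and $n\ge0$. Then*
$$0\le D_{\mathcal A^nh}(z)\le2^{-n}\omega_h(2^{-n}). \tag{7}$$
*In particular, the following hold.*

(i) *If $h\le\mathcal Jh+\delta$ on $Z$, then $\mathcal A^nh\le\mathcal J\mathcal A^nh+4^{-n}\delta$ on $Z$.*

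(ii) *If* (QC) *holds and $h$ is subdifferentiable at $z$, then $D_{\mathcal A^nh}(z)=O(4^{-n})$, with a constant depending on $h$ and $z$.*

*Proof.* Inequality (7) follows from $n$ applications of Proposition 3.1(i).

The hypothesis of (i) gives $\mathcal A_\mu h\le\mathcal Jh+\mu\delta$. Hence $\mathcal J\mathcal A_\mu h\ge h-\mu\delta$, that is, $\omega_h(\mu)\le\mu\delta$. By (7), this proves (i) on $\operatorname{dom}h$. Elsewhere $\mathcal Jh=+\infty$, so both sides are infinite by (3).

For (ii), choose $w$ with $h(z)+\mathcal Jh(w)=z\cdot w$. By (QC), $w\in\operatorname{dom}h$, and (5) gives $\omega_h(\mu)\le\mu D_h(w)$. Thus $D_{\mathcal A^nh}(z)\le4^{-n}D_h(w)$. ∎

Both conclusions involve the defect at points other than $z$, so they do not improve the factor in (1). For that we must change the weights.

### 3.3 Unequal weights

An improvement is already possible in two steps, where (1) gives $\frac14$.

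**Proposition 3.2.** *If $h$ is additive, then $D_{\mathcal B_{1/3}h}\le\frac16D_h$ on $\operatorname{dom}h$.*

*Proof.* Fix $z\in\operatorname{dom}h$ and write $\omega:=\omega_h$. By the definitions and by (4) with $\lambda=\frac13$ and $\mu=\frac12$,
$$\mathcal B_{1/3}h(z)=h(z)-\tfrac13\omega(1)-\tfrac12\omega(\tfrac13),\qquad \mathcal J\mathcal B_{1/3}h(z)\ge h(z)-\tfrac13\omega(\tfrac16)-\tfrac23\omega(\tfrac23).$$
Concavity gives $\omega(\frac13)\ge\frac23\omega(\frac16)+\frac13\omega(\frac23)$. So the defect is at most $\frac12\omega(\frac23)-\frac13\omega(1)\le\frac16\omega(1)$. ∎

To go further, suppose that $\omega_h(\mu)\le\alpha+\beta\mu$. By Proposition 3.1(i), an ordinary average divides $\beta$ by $4$, but divides $\alpha$ only by $2$. We therefore spend a few steps on making $\alpha$ negligible. For $j\ge0$ put
$$\theta_j:=2^{-3^j},\qquad \mathcal S_j:=\mathcal B_{\theta_0}\mathcal B_{\theta_1}\cdots\mathcal B_{\theta_j}.$$
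The map $\mathcal S_j$ consists of $2(j+1)$ averages, and its smallest weight acts first.

**Lemma 3.2.** *Let $h$ be additive and suppose that $\omega_h(\mu)\le\alpha+\beta\mu$ on $(0,1]$, with $\alpha,\beta\ge0$. Then*
$$\omega_{\mathcal S_jh}(\mu)\le\theta_j\alpha+\Big(\alpha+\frac{4^{-j}}3\beta\Big)\mu\qquad\text{on }(0,1].$$

*Proof.* Let $M:=M_{\theta_0}\cdots M_{\theta_j}$ and $\iota(\mu):=\mu$. By Proposition 3.1(ii),
$$\omega_{\mathcal S_jh}\le\alpha\,M1+\beta\,M\iota.$$
A direct computation gives $M_\lambda\iota=\frac14(1+\lambda^2)\iota$. Since
$$\prod_{i\ge0}(1+\theta_i^2)\le\prod_{i\ge0}\big(1+4^{-2^i}\big)=\frac43,$$
we obtain $M\iota\le\frac13 4^{-j}\iota$.

It remains to show that $M1\le\theta_j+\iota$. If $\kappa\le1$ and $\kappa\le e+K\iota$ with $e,K\ge0$, then
$$M_\lambda\kappa\le1\qquad\text{and}\qquad M_\lambda\kappa\le\frac{\lambda e}2+\frac14\Big(\lambda^2K+\frac1\lambda\Big)\iota. \tag{8}$$
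We claim that
$$M_{\theta_i}\cdots M_{\theta_j}1\le\min\Big\{1,\ \theta_j+\frac{\iota}{2\theta_i}\Big\},\qquad i=j,j-1,\dots,0.$$
For $i=j$, use (8) with $e=1$ and $K=0$. To pass from $i+1$ to $i$, use it with $\lambda=\theta_i$, $e=\theta_j$ and $K=1/(2\theta_{i+1})=1/(2\theta_i^3)$. The new coefficient of $\iota$ is $3/(8\theta_i)$, which proves the claim. Since $\theta_0=\frac12$, the case $i=0$ completes the proof. ∎

**Theorem 3.2.** *For $n\geq 2$ put*
$$j:=\lceil\log_3n\rceil,\qquad p:=\lceil\log_3(2j)\rceil,\qquad r:=n-2j-2p-4,$$
*and assume that $n$ is large enough that $r\ge0$. For every additive $h$, the function*
$$u:=\mathcal A^r\mathcal S_j\mathcal S_ph$$
*is an additive weighted iterate of order $n$, and*
$$0\le D_u\le C\,n^{\log_34}(\log n)^3\,4^{-n}\,D_h\qquad\text{on }\operatorname{dom}h,$$
*where $C$ is an absolute constant.*

*Proof.* The number of averages is $r+2(j+1)+2(p+1)=n$. The last one is $\mathcal A$, so $u$ is additive.

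Fix $z\in\operatorname{dom}h$ and put $d:=D_h(z)$, so that $\omega_h\le d$. Our choices ensure that $\theta_p\le4^{-j}$ and $\theta_j\le2^{-n}$. Two applications of Lemma 3.2 give
$$\omega_{\mathcal S_ph}(\mu)\le(4^{-j}+\mu)\,d,\qquad \omega_{\mathcal S_j\mathcal S_ph}(\mu)\le4^{-j}\Big(2^{-n}+\frac43\mu\Big)d.$$
By (7),
$$D_u(z)\le2^{-r}4^{-j}\Big(2^{-n}+\frac43\,2^{-r}\Big)d\le\frac73\,4^{-r-j}d=\frac73\,4^{4}\,4^{j}\,16^{p}\,4^{-n}d.$$
Finally, $4^j\le4n^{\log_34}$ and $16^p\le16(2j)^{\log_316}$, where $\log_316<3$. ∎

Since $u$ lies in the range of $\mathcal A$, the enlargement $L^u$ belongs to the additive subfamily introduced in [6]; see [6, Proposition 3.1].

**Remark 3.1.** The number of steps need not be fixed in advance. Apply the weights of Theorem 3.2 successively for $n=n_0,n_0+1,\dots$, with $n_0$ large, and let $u_k$ be the result of the first $k$ averages. These comprise $O(\sqrt k)$ stages, each of length $O(\sqrt k)$. By Remark 2.2, the functions at the ends of the stages decrease to a limit $u_\infty$, and
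$$|u_k-u_\infty|\le4^{-k+O(\sqrt k\log k)}D_h\qquad\text{on }\operatorname{dom}h.$$
Their conjugates increase to $\mathcal Ju_\infty$, which therefore equals $u_\infty$ on $\operatorname{dom}h$. Under (QC) both functions are infinite elsewhere, so $L^{u_\infty}$ is max-add. We do not claim that $u_\infty=\mathcal A^\infty h$.

## 4 The case $T:=I$

From now on $X=\mathbb R$ and $T$ is the identity $I$. Following Bauschke, Wang and Yao [5, Theorem 4.2], we use representations which separate in the coordinates
$$s:=\frac{x+x^*}{\sqrt2},\qquad t:=\frac{x-x^*}{\sqrt2}.$$
In these coordinates $xx^*=\frac12(s^2-t^2)$ and $z\cdot z'=ss'-tt'$. If $\varphi\ge0$ is lower semicontinuous and convex and $\varphi(0)=0$, then
$$h_\varphi(z):=\tfrac12s^2+\varphi(t)$$
belongs to $\mathcal H(I)$, and $\mathcal Jh_\varphi(z)=\frac12s^2+\varphi^*(-t)$.

**Example 4.1.** Let $\varphi(t)=t$ for $t\ge0$ and $\varphi(t)=+\infty$ otherwise, and let $h:=h_\varphi$. For every $c>0$, the function $(c\varphi)^*(-t)$ vanishes for $t\ge0$. Hence $h$ is additive, $\mathcal A^nh=h_{2^{-n}\varphi}$, and
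$$\mathcal A^nh-\mathcal A^\infty h=D_{\mathcal A^nh}=2^{-n}t=2^{-n}D_h\qquad\text{on }\operatorname{dom}h.$$
So the error bound behind [6, Theorem 2.4] can be an equality at every step. The example also shows that (QC) cannot be dropped from Theorem 3.1(ii).

For the general lower bounds we use an example which satisfies (QC). Let $\mathcal P$ be the set of even convex functions $\varphi:\mathbb R\to\mathbb R$ such that $\varphi(0)=0$, $\varphi$ is piecewise affine on $[0,1]$, and $\varphi'(t)=t$ for $t>1$.

In the first quadrant, the graph of $\partial\varphi$ for $\varphi\in\mathcal P$ is a finite staircase from $(0,0)$ to $(1,1)$, followed by the diagonal. Conjugation reflects this graph in the diagonal. Thus $\mathcal P$ is convex and stable under conjugation, and every kink of $\varphi^*$ in $(0,1)$ is the slope of an affine piece of $\varphi$ in $[0,1]$. Moreover, $\mathcal Jh_\varphi=h_{\varphi^*}$ for $\varphi\in\mathcal P$.

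Our example is $h_0:=h_{\varphi_0}$, where
$$\varphi_0(t):=\begin{cases}|t|,&|t|\le1,\\ \frac12(t^2+1),&|t|>1,\end{cases}\qquad\text{so that}\qquad \varphi_0^*(t)=\begin{cases}0,&|t|\le1,\\ \frac12(t^2-1),&|t|>1.\end{cases}$$
The function $h_0$ is finite and additive, and $D_{h_0}=\min\{|t|,1\}$. Every function obtained from $h_0$ has the form $h_\varphi$ with $\varphi\in\mathcal P$.

**Lemma 4.1.** *Let $\varphi\in\mathcal P$ and $d:=\varphi-\varphi^*$. If $a,c\in[0,1]$ and $c\in\partial\varphi(a)$, then*
$$d(c)-d(a)\ge(c-a)^2. \tag{9}$$
*If moreover $|D_{h_\varphi}|\le\gamma D_{h_0}$, then*
$$(c-a)^2\le\gamma(a+c). \tag{10}$$

*Proof.* Since also $a\in\partial\varphi^*(c)$, we have
$$\varphi(c)-\varphi(a)\ge c(c-a),\qquad\varphi^*(a)-\varphi^*(c)\ge a(a-c).$$
Their sum is (9). The additional hypothesis gives $|d(t)|\le\gamma t$ on $[0,1]$, and (10) follows. ∎

### 4.1 Arbitrary procedures

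**Theorem 4.1.** *Let $u$ be obtained from $h_0$ with $n\ge1$ conjugations.*

(i) *One has $\sup D_u-\inf D_u\ge4^{-n}$. In particular, if $u$ is additive, then $\sup D_u\ge4^{-n}\sup D_{h_0}$.*

(ii) *If $|D_u|\le\gamma D_{h_0}$, then $\gamma\ge4^{-n}$.*

*Proof.* Write the functions of Definition 2.1(b) as $f_k=h_{\psi_k}$, and write $u=h_\varphi$. Let $N_k$ be the number of intervals into which the kinks of $\psi_0,\dots,\psi_k$ together divide $[0,1]$. Since $\psi_0=\varphi_0$ and $\psi_1=\varphi_0^*$, we have $N_1=1$.

A convex combination of $\psi_0,\dots,\psi_k$ has at most $N_k$ slopes on $[0,1]$, so its conjugate has at most $N_k$ kinks in $(0,1)$. Hence $N_{k+1}\le2N_k$, and $\varphi$ has at most $2^{n-1}$ affine pieces on $[0,1]$. If $[a,b]$ is such a piece, its slope $c\in[0,1]$ belongs to both $\partial\varphi(a)$ and $\partial\varphi(b)$.

(i) Some piece has $b-a\ge2^{1-n}$, so one of its endpoints is at distance at least $2^{-n}$ from $c$. Apply (9) at that endpoint. The second assertion follows because $D_u\ge0$ for additive $u$, and $\sup D_{h_0}=1$.

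(ii) By (10), $(c-a)^2\le\gamma(\sqrt a+\sqrt c)^2$, and hence $|\sqrt c-\sqrt a|\le\sqrt\gamma$. The same holds with $b$ in place of $a$. Thus $\sqrt b-\sqrt a\le2\sqrt\gamma$ for every piece. Summing over the pieces gives $1\le2^n\sqrt\gamma$. ∎

Theorems 3.1(i) and 4.1(i) match exactly. For the uniform norm of the defect, $\mathcal A^n$ has the best worst-case factor among all procedures with $n$ conjugations and additive output.

**Remark 4.1.** The proof also allows negative weights, provided that they sum to one and that each combination is a convex function. Such combinations remain in $\mathcal P$ and create no new kinks. Hence extrapolation does not avoid the bound.

Furthermore, $\mathcal J$ is nonexpansive for the uniform distance, so $|D_u|\le2\sup|u-k|$ for every autoconjugate $k$. By (i), $u$ is at uniform distance at least $4^{-n-1}$ from every autoconjugate representation of $I$.

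### 4.2 Weighted iterates

For weighted iterates the staircase can be described completely.

**Lemma 4.2.** *Let $h_\varphi=\mathcal A_{\lambda_n}\cdots\mathcal A_{\lambda_1}h_0$, and put $\tau_k:=\min\{\lambda_k,1-\lambda_k\}$. Then $[0,1]$ is divided into $2^n$ intervals $\Delta_S$, indexed by the sets $S\subset\{1,\dots,n\}$, with the following properties.*

(a) *The length of $\Delta_S$ is $\prod_{k\in S}\tau_k\prod_{k\notin S}(1-\tau_k)$.*

(b) *On $\Delta_S=[a,b]$ the functions $\varphi$ and $\varphi^*$ are affine, one with slope $a$ and the other with slope $b$.*

*Proof.* For $n=0$, take the single interval $[0,1]$. Assume that the statement holds for $\varphi$, and let $\psi:=\lambda\varphi+(1-\lambda)\varphi^*$. On an interval $[a,b]$ of the partition, $\psi$ has a constant slope $c$. By (b), the point $c$ divides $[a,b]$ into parts of relative lengths $\lambda$ and $1-\lambda$, in some order.

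The left derivatives of $\varphi$ and $\varphi^*$ at $a$ are at most $a$, and their right derivatives at $b$ are at least $b$. This follows from (b) on the neighbouring intervals, or from the definition of $\mathcal P$ when $a=0$ or $b=1$. Therefore
$$[a,c]\subset\partial\psi(a),\qquad[c,b]\subset\partial\psi(b).$$
So $\psi^*$ has slope $a$ on $[a,c]$ and slope $b$ on $[c,b]$. Dividing each interval at its point $c$ gives the partition for $\psi$. ∎

Suppose now that $|D_{h_\varphi}|\le\gamma D_{h_0}$. By (b), each interval $[a,b]$ of the partition has $b\in\partial\varphi(a)$ or $a\in\partial\varphi(b)$. Writing $\ell:=b-a$, we obtain from (10) that
$$\ell^2\le\gamma(2a+\ell). \tag{11}$$
With equal weights, the first interval gives $\gamma\ge2^{-n}$. Thus the factor in (1) is exact even under (QC).

In general, (11) forces the intervals near $0$ to be very short, which requires many small weights. Each small weight, however, leaves the longest interval almost unchanged. The next theorem quantifies this conflict.

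**Theorem 4.2.** *Let $u$ be a weighted iterate of $h_0$ of order $n\ge16$. If $|D_u|\le\gamma D_{h_0}$, then*
$$\gamma\ge\frac1{32}\Big(\frac{n}{8(\log n)^2}\Big)^{\log_34}4^{-n}.$$

*Proof.* Write $\gamma=Q4^{-n}$. We may assume that $2Q\le n^2$, since otherwise the conclusion holds. We shall use only (11) and Lemma 4.2(a), so we may relabel the indices to have $\tau_1\le\dots\le\tau_n\le\frac12$. Let $j$ be the number of indices $k$ with $\tau_k\le1/n$, and put
$$\sigma_i:=\sum_{k>i}\log\frac1{2\tau_k},\qquad 0\le i\le n.$$

*Step 1: the longest interval.* Apply (11) to $\Delta_\emptyset$. Since $2a+\ell\le2$, we get
$$\prod_{k=1}^n(2-2\tau_k)^2\le2Q. \tag{12}$$
All the factors are at least $1$. The product of the first $j$ of them is at least $4^j(1-1/n)^{2n}\ge4^j/16$. Hence
$$4^j\le32\,Q. \tag{13}$$
For $y\in[2/n,1]$, concavity of the logarithm gives
$$\log\frac1y\le\frac{1-y}{1-2/n}\log\frac n2\le2(1-y)\log n\le2\log n\,\log(2-y).$$
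Take $y=2\tau_k$ and sum over $k>j$. By (12), $\sum_k\log(2-2\tau_k)\le\log n$, and so
$$\sigma_j\le2(\log n)^2. \tag{14}$$

*Step 2: intervals near the origin.* Fix $0\le i\le n$, and put $\tau_0:=0$. The intervals $\Delta_S$ for which $S$ meets $\{1,\dots,i\}$ have total length
$$1-\prod_{k=1}^i(1-\tau_k)\le n\tau_i.$$
Let $[a,a+\ell]$ be the leftmost of the other intervals. Then
$$a\le n\tau_i,\qquad \ell\ge2^{-i}\prod_{k>i}\tau_k=2^{-n-\sigma_i}.$$
By (11), either $\ell\le2\gamma$ or $\ell^2\le4\gamma a$. In the first case,
$$\sigma_i\ge n-\log(2Q)\ge n-2\log n\ge n/2.$$
In the second case, $i\ge1$ and $4^{-\sigma_i}\le4Qn\tau_i\le2\tau_in^3$. This gives $\log\frac1{2\tau_i}\le2\sigma_i+3\log n$, and so $\sigma_{i-1}\le3\sigma_i+3\log n$. We conclude that $\sigma_0\ge n/2$, and that
$$\sigma_i<n/2\quad\Longrightarrow\quad\sigma_{i-1}+2\log n\le3(\sigma_i+2\log n). \tag{15}$$

*Step 3: counting the small weights.* Let $i$ be the largest index in $\{0,\dots,j\}$ with $\sigma_i\ge n/2$. Applying (15) to the indices $i+1,\dots,j$, and then (14), we find
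$$\frac n2\le3^{j-i}(\sigma_j+2\log n)\le3^j\cdot4(\log n)^2.$$
Thus $3^j\ge n/(8(\log n)^2)$. Since $4^j=(3^j)^{\log_34}$, the theorem follows from (13). ∎

**Corollary 4.1.** *There are absolute constants $c,C>0$ such that* (2) *holds for all large $n$. In particular,*
$$\rho_n=4^{-n}\,n^{\log_34+o(1)}.$$

*Proof.* The upper bound is Theorem 3.2. The lower bound follows from Theorem 4.2, because $2\log_34<3$. ∎

**Remark 4.2.** For the wider class of procedures in Definition 2.1(b), Theorems 3.2 and 4.1(ii) place the best pointwise factor between $4^{-n}$ and $4^{-n}n^{\log_34+o(1)}$. The optimal linear rate in that class is therefore also $\frac14$. We do not know whether reusing earlier iterates can remove the polynomial factor.

## References

1. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530
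2. Asplund, E.: Averaged norms. Israel J. Math. **5**, 227–233 (1967)
3. Atteia, M., Raïssouli, M.: Self dual operators on convex functionals; geometric mean and square root of convex functionals. J. Convex Anal. **8**, 223–240 (2001)
4. Bauschke, H.H., Wang, X.: The kernel average for two convex functions and its application to the extension and representation of monotone operators. Trans. Amer. Math. Soc. **361**, 5947–5965 (2009)
5. Bauschke, H.H., Wang, X., Yao, L.: Autoconjugate representers for linear monotone operators. Math. Program. **123**, 5–24 (2010). Numbering as in arXiv:0802.1375
6. Burachik, R.S., Martínez-Legaz, J.E., Rezaie, M., Théra, M.: An additive subfamily of enlargements of a maximally monotone operator. Set-Valued Var. Anal. **23**, 643–665 (2015). Numbering as in arXiv:1507.08251
7. Burachik, R.S., Svaiter, B.F.: Maximal monotone operators, convex functions and a special family of enlargements. Set-Valued Anal. **10**, 297–316 (2002)
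8. Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, 59–65 (1988)
9. Gawlik, E.S., Nakatsukasa, Y.: Approximating the $p$th root by composite rational functions. arXiv:1906.11326
10. Milman, V., Rotem, L.: Non-standard constructions in convex geometry: geometric means of convex bodies. In: Convexity and Concentration, IMA Vol. Math. Appl. **161**. Springer (2017)
11. Penot, J.-P., Zălinescu, C.: Some problems about the representation of monotone operators by convex functions. ANZIAM J. **47**, 1–20 (2005)
12. Svaiter, B.F.: A family of enlargements of maximal monotone operators. Set-Valued Anal. **8**, 311–328 (2000)
13. Svaiter, B.F.: Fixed points in the family of convex representations of a maximal monotone operator. Proc. Amer. Math. Soc. **131**, 3851–3859 (2003)
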